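# Particle Logic without Fan-Out: Square-Root Size and Mass Production

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Boolean computation by unit-size particles that slide among fixed obstacles under a global command sequence that does not depend on the input. Becker, Demaine, Fekete, Lonsford, and Morris-Wright showed that such particles can evaluate dual-rail gates but cannot duplicate a signal. Every copy of a variable must therefore be supplied as a separate input particle. We determine how many are needed when the workspace is designed for the function.

Every Boolean function of $n$ variables can be computed from $O(2^{n/2}/\sqrt n)$ input particles, and almost every function requires that many. The best earlier upper bound known to us is $O(2^n/n)$.

The same order of input particles suffices for exponentially many outputs. For fixed $\varepsilon\in(0,1/2)$ and large $n$, we obtain $2^{(1/2-\varepsilon)n}$ copies of the function value at a constant multiple, depending on $\varepsilon$, of the worst-case cost of one. The exponent $1/2$ is best possible.

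For fixed $\delta>0$ and a budget of $P\le 2^{(1-\delta)n}$ input particles that exceeds a suitable multiple of $2^{n/2}/\sqrt n$, almost every function takes $\Theta(2^n/(nP))$ moves. Our results also determine the number of wires that comparator circuits need for almost every function, up to a constant factor.

## 1 Introduction

> *"Comparator circuits are a natural circuit model for studying the concept of bounded fan-out computations, which intuitively corresponds to whether or not a computational model can make 'copies' of intermediate computational steps."* [2]

Particles that are too small to be steered individually can still be moved by gravity or a magnetic field. Becker et al. [1] showed that obstacles turn this uniform motion into logic. They also found a barrier: unit particles admit no dual-rail FAN-OUT gate. They observed that a circuit must then be given repeated copies of its inputs, and that a second copy of an output calls for a second copy of the gates producing it. They removed the barrier by adding $2\times1$ particles.

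How expensive is the barrier if we keep to unit particles? This leads to two groups of questions.

**One Output.**

1. How many input particles are needed for an arbitrary function of $n$ variables?
2. Can additional particles be traded for fewer moves?

Expanding the function into a formula, as in [1], takes on the order of $2^n/\log n$ input particles for almost every function. We show that the correct order is $2^{n/2}/\sqrt n$ (Theorems 2 and 8). From a constant multiple of this value up to $2^{(1-\delta)n}$ particles, for any fixed $\delta>0$, the optimal product of particles and moves is $\Theta(2^n/n)$ for almost every function (Theorem 10).

**Many Outputs.**

1. Do $m$ copies of a result cost $m$ times as much as one?
2. If not, how many copies can be had for the price of one?

For almost every function, the first answer is no. For fixed $\varepsilon\in(0,1/2)$, any $m\le2^{(1/2-\varepsilon)n}$ copies can be produced from $O_\varepsilon(2^{n/2}/\sqrt n)$ input particles (Theorem 8). On the other hand, $m$ copies need at least $mn$ input particles if the function depends on all its variables. Thus the threshold lies at $m=2^{n/2-o(n)}$.

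The lower bounds follow from known properties of comparator circuits. The main contribution is the construction that meets them. It stores the truth table in the *pairs* of signals that meet and in the *times* at which they meet. A paraboloid keeps many simultaneous meetings from interfering, and a polynomial code turns many different table entries into many copies of one value.

Section 2 defines the problem and Section 3 reviews related work. Section 4 proves the lower bounds. Sections 5–7 develop the construction, and Section 8 lists open questions.

## 2 Problem Definition

We use the motion model of [1], restricted to unit particles.

1. A *workspace* is a bounded region of the square grid, enclosed by obstacles. Each cell is an obstacle or is free, and a free cell holds at most one particle.
2. A *move* is one of $\mathsf d,\mathsf l,\mathsf u,\mathsf r$. It slides all particles as far as possible down, left, up, or right.
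3. A *particle circuit* consists of a workspace and a fixed sequence of $M$ moves, both independent of the input $x\in\{0,1\}^n$.
4. There are $P$ disjoint *input pairs* of cells, each labeled by a variable $x_\nu$. Initially the first cell of a pair is occupied if $x_\nu=1$, and the second if $x_\nu=0$. There are thus $P$ *input particles*. Any number of other cells may hold *supply particles*, which are present for every input.
5. The circuit *produces $m$ copies* of $f:\{0,1\}^n\to\{0,1\}$ if there are $m$ disjoint pairs of cells that, after the last move, each encode $f(x)$ in the same way.

Our lower bounds allow arbitrary supply particles and command sequences. Our constructions use no supply particles and repeat the clock $\langle\mathsf d,\mathsf l,\mathsf u,\mathsf r\rangle$ of [1].

We write $[k]=\{0,\dots,k-1\}$ and $\mathbf 1[E]$ for the truth value of a statement $E$. Logarithms are binary. A property holds for *almost every* function if it holds for a $1-o(1)$ fraction of the functions of $n$ variables as $n\to\infty$.

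## 3 Related Work

### 3.1 Global Control

Reachability is PSPACE-complete for unit particles when the controller may choose the moves [3]. With a domino present, a fixed rotating sequence can simulate space-bounded Turing machines [4]. Another line of work designs small or simple workspaces for permuting particles [5, 6]. We keep both restrictions, unit particles and fixed commands, and ask for the size of a computation.

### 3.2 Computation without Fan-Out

**Comparator circuits.** A comparator replaces two bits by their AND and their OR. A comparator circuit applies such gates to wires initialized with literals. The model goes back to Mayr and Subramanian [7]; see also [8]. Gál and Robere [2] proved that $W$ wires never need more than $\binom W2$ gates. This underlies their explicit lower bounds and those of Cavalar and Lu [9], and it gives the counting bound in Section 4.

**Arbitrary functions.** Almost every function needs formulas of size $\Theta(2^n/\log n)$ and branching programs of size $\Theta(2^n/n)$; see [10]. Simulating a branching program gives $O(2^n/n)$ comparator wires, the best upper bound we found in the literature. A square-root saving is classical in another model: Lupanov's contact-rectifier networks need only $O(2^{n/2})$ labeled edges [10]. Our first example in Section 5 follows that idea.

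**Amortization.** Razborov's bound on submodular measures [11], Potechin's construction [12], and the duality theory of Robere and Zuiddam [13] show that the cost per copy falls to $O(n)$ for sufficiently many copies, doubly exponentially many in [12]. Cook and Mertz [14] achieve polynomial cost per copy for branching programs with $2^{O(n)}$ copies. A branching program has total size $\Omega(2^n/n)$ for almost every function, however many copies it produces. Our construction works near the square root of this size. Uhlig's mass production theorem (see [15]) concerns a different task, evaluation on several unrelated inputs with free fan-out.

### 3.3 Tools

The matchings in Section 6.1 adapt the Behrend-type geometry of Alon, Moitra, and Sudakov [16]. They need to be induced only with respect to an ordering, as in the ordered Ruzsa–Szemerédi graphs of Behnezhad and Ghafari [17]. Writing data as a difference of two injections is an easy relative of a theorem of Hall [18]. Decoding a polynomial along disjoint lines is standard in locally decodable and batch codes [19, 20], and low-degree extensions also drive [14]. We prove the versions that we need.

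## 4 Limitations of Unit Particles

Two Boolean functions are *comparable* if one is pointwise at most the other. The following lemma is due to Gál and Robere [2]; we include a proof.

**Lemma 1.** *Start with a list of $W$ Boolean functions, and repeatedly replace two incomparable entries $g,h$ by $g\wedge h$ and $g\vee h$. At most $\binom W2$ replacements are possible.*

**Proof.** We show that the number of incomparable pairs decreases. The two new entries are comparable. Consider a third entry. If it is comparable with one of $g,h$, it is comparable with at least one new entry. If it is comparable with both, then it lies above both or below both, since $g,h$ are incomparable. It is then comparable with both new entries. ∎

**Theorem 2.** *For almost every $f$, every particle circuit that produces $m\ge1$ copies of $f$ satisfies*

$$\text{(a) } P\ge \frac{2^{n/2}}{2\sqrt n},\qquad \text{(b) } PM\ge\frac{2^n}{4n},\qquad \text{(c) } P\ge mn .$$

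*Part (c) holds for every $f$ that depends on all its variables.*

**Proof.** At each time, a free cell carries the Boolean function of $x$ that says whether it is occupied. A move sorts each maximal free segment of a row or column, so it is a sequence of comparators on cells.

Mark the $2P$ input cells. All unmarked cells carry constants. A comparator on comparable functions keeps or exchanges them, and we let the marks follow the functions. Constants are comparable with everything. Hence unmarked cells always carry constants, and the list of marked functions changes only as in Lemma 1. The function $f$ is a constant or an entry of the final list.

(a) By adding unused inputs, it suffices to count the functions computable with exactly $P=\lfloor 2^{n/2}/(2\sqrt n)\rfloor$ input particles. There are $n^P$ initial lists. Lemma 1 allows fewer than $2P^2$ replacements, each given by two list positions. Padding with idle steps, we get at most
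$$n^P(2P)^{4P^2}(2P+2)$$
functions. The logarithm of this number is at most $(\frac12+o(1))2^n$, whereas there are $2^{2^n}$ functions.

(b) Sorting a segment sends its unmarked constants to the two ends and leaves the sorted marked functions between them. The effect of a move on the list therefore depends only on which entries share a segment. This leaves at most $(2P)^{2P}$ possibilities per move.

For given $P,M\ge1$, at most $n^P(2P)^{2PM}(2P+2)$ functions are computable. If $PM<2^n/(4n)$, the logarithm is again at most $(\frac12+o(1))2^n$. There are at most $4^n$ such pairs $(P,M)$. The cases $P=0$ and $M=0$ give only constants and literals.

(c) A comparator does not increase the Hamming distance between two configurations. Suppose $P_\nu$ input pairs are labeled $x_\nu$, and take two inputs that differ only in $x_\nu$ and have different values of $f$. Their initial configurations differ in $2P_\nu$ cells, and their final ones in at least $2m$. Thus $P_\nu\ge m$ for every $\nu$. Almost every function depends on all its variables. ∎

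Part (c) is a quantitative form of the FAN-OUT obstruction in [1].

## 5 Gates and Wiring

We describe our constructions as *networks*. A network of *width* $P$ has $P$ lines, each initialized with a variable. It may negate a line, or apply a comparator that replaces the values $A,B$ of two lines by $A\wedge B,A\vee B$. Its *depth* is the number of layers of disjoint comparators; negations are free. Outputs occupy distinct lines. No value can be copied, so each further use of a variable requires a new line.

### 5.1 From Networks to Workspaces

**Lemma 3.** *A network of width $P$ and depth $D\ge1$ can be realized by a particle circuit with $P$ input particles, no supply particles, $D$ cycles of $\langle\mathsf d,\mathsf l,\mathsf u,\mathsf r\rangle$, and $O(PD)$ obstacles.*

**Proof.** Represent a line with value $A$ by two *rails* with values $A$ and $\neg A$. Negation exchanges their names. By De Morgan's laws, a comparator on lines is one comparator on their positive rails and one on their negative rails. A layer thus consists of disjoint *gates* on $2P$ rails, each a comparator or a single unchanged rail.

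A *fresh* row or column is one whose index is a nonzero multiple of four that has not been used before. At the start of a cycle, each rail is a cell with positive coordinates in its own column $X_0$. Initially these columns are fresh. For each gate, choose a fresh row $Y_1<0$ and a fresh column $X_1<0$. For each outgoing rail, choose a fresh row $Y_2>0$ and a fresh column $X_2>0$.

**Move $\mathsf d$:** For each incoming rail, an obstacle at $(X_0,Y_1-1)$ stops its particle, if present, in row $Y_1$.

**Move $\mathsf l$:** An obstacle at $(X_1-1,Y_1)$ stops the particles of the gate. The cell $(X_1,Y_1)$ now holds the OR of the incoming rails. For a comparator, $(X_1+1,Y_1)$ holds their AND.

**Move $\mathsf u$:** In each of these one or two columns, an obstacle in row $Y_2+1$ stops the particle in the row $Y_2$ of the corresponding outgoing rail.

**Move $\mathsf r$:** An obstacle at $(X_2+1,Y_2)$ stops the particle at $(X_2,Y_2)$, where the next cycle begins.

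Obstacles for vertical moves lie in odd rows, along which no particle travels. Obstacles for horizontal moves lie in columns $X_1-1$ or $X_2+1$, along which no particle travels either. Every row or column used for travel therefore contains only its intended obstacle. All coordinates can be chosen of size $O(PD)$, so an enclosing frame adds $O(PD)$ obstacles. ∎

### 5.2 Basic Components

**Lemma 4.** *Networks can perform the following operations.*

1. *Evaluate a formula over $\wedge,\vee,\oplus,\neg$, consuming one line per leaf, in at most twice the depth of the formula.*
2. *Given one line with value $A$ and a block $i$ of $k$ variables, produce $A\wedge\mathbf 1[i=i']$ for all $i'\in[2^k]$, with fewer than $2^{k+1}$ new lines and depth $2k$.*
3. *Given lines $(A_p)_{p\in\{0,1\}^k}$ and a block $u$ of $k$ variables, produce $(A_{p\oplus u})_p$, with $2k2^k$ new lines and depth $3k$.*

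**Proof.** (1) A comparator provides AND and OR. A second comparator provides $A\oplus B=(A\vee B)\wedge\neg(A\wedge B)$.

(2) Compare $A$ with a new line $x_\nu$, obtaining $A\wedge x_\nu$ and $A\vee x_\nu$. Comparing the latter with a new line $\neg x_\nu$ gives $A\wedge\neg x_\nu$. Repeat this splitting in a binary tree.

(3) Treat the bits $u_j$ of $u$ in turn. Split every $A_p$ on $u_j$. Then form $(A_p\wedge\neg u_j)\vee(A_{p'}\wedge u_j)$, where $p'$ differs from $p$ in bit $j$. Each split value is used once. ∎

**A first square-root bound.** Write $x=(i,j)$, with halves of nearly equal length. Use Lemma 4(2) to prepare *left lines* $\mathbf 1[i=i']$ and *right lines* $\mathbf 1[j\ne j']$. For every pair with $f(i',j')=1$, compare left line $i'$ with right line $j'$, leaving the AND on the left.

A comparator changes something only if its left line is 1 and its right line is 0. This happens only for $(i',j')=(i,j)$. Hence $f(x)=1$ exactly when all left lines end at 0, and the width is $O(2^{n/2})$.

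This network reads one bit at a time and stores one bit per pair of lines. The next section improves both.

## 6 Tables

Fix an integer $d\ge3$. Throughout this section, implied constants depend only on $d$. Let $\kappa$ be a power of two that is sufficiently large in terms of $d$, and put
$$C=2^\kappa,\qquad L=IC^{d+2},$$
where $I\ge C^2$ is a power of two.

### 6.1 Matchings on a Paraboloid

An *address* is a tuple
$$y=(i,j,c,s,t)\in[I]\times[I]\times[C]^d\times[C^2]\times[C^2].$$
Take left vertices $[I]\times[C]^d\times[(3d+1)C^2]$ and right vertices $[I]\times[2C]^d\times[(d+1)C^2]$. There are $O(L)$ vertices in all.

For each address $y$ and each $b\in[C]^d$, the *edge* $(y,b)$ joins
$$U(y,b)=\bigl(i,\ b,\ s+\|b\|^2+2\langle b,c\rangle\bigr)\quad\text{and}\quad V(y,b)=\bigl(j,\ b+c,\ t+\|b\|^2\bigr).$$
The edges of one address form a matching. Define the *phase* of any left and right vertex by
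$$\varphi\bigl((i,p,\alpha),(j,q,\beta)\bigr)=\alpha+\beta-2\langle p,q\rangle .$$

**Lemma 5.**

1. *The ends of an edge determine $y$ and $b$.*
2. *For all $b,b'\in[C]^d$, we have $\varphi(U(y,b),V(y,b'))=s+t+\|b-b'\|^2$. In particular, edge $(y,b)$ has phase $s+t\in[2C^2]$.*
3. *A vertex has at most $IC^d$ edges of any given phase, and they have distinct addresses.*

**Proof.** (1) The first coordinates give $i,j$. The second coordinates give $b,c$, and then the third give $s,t$.

(2) The phase equals
$$s+\|b\|^2+2\langle b,c\rangle+t+\|b'\|^2-2\langle b,b'+c\rangle=s+t+\|b-b'\|^2.$$

(3) A left vertex fixes $i,b$. After choosing $j,c$, its third coordinate determines $s$, and the phase determines $t$. A right vertex fixes $j$. After choosing $i,b$, its coordinates determine $c,t$, and the phase determines $s$. The addresses are distinct because each address gives a matching. ∎

### 6.2 Reading Many Thresholds at Once

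A *timetable* assigns to every edge a value $T(y,b)\in[C]\cup\{\infty\}$. It is *balanced* if every vertex has at most $2IC^{d-1}$ edges of any given phase and given finite value.

**Lemma 6.** *For every balanced timetable there is a network of width and depth $O(L)$ that, given an address $y$ and a number $a\in[C/2]$ in binary, outputs $\mathbf 1[T(y,b)>a]$ for all $b\in[C]^d$.*

**Proof.** We use the standard fact that addition, multiplication, and comparison of binary numbers have logarithmic-depth circuits [15]. Thus a test made of $O(1)$ such operations on $O(\kappa)$-bit numbers has a formula of size $\kappa^{O(1)}$.

**Preparation.** Create one line for each vertex. A left line is 1 exactly if its vertex is $U(y,b)$ for some $b$. A right line is 0 exactly if its vertex is $V(y,b)$ for some $b$.

For each pair $(p,\alpha)$, evaluate the test
$$\alpha=s+\|p\|^2+2\langle p,c\rangle$$
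and split the result on $i$ by Lemma 4(2). This gives the left lines. For each pair $(q,\beta)$, evaluate
$$q-c\in[C]^d\quad\text{and}\quad\beta=t+\|q-c\|^2,$$
split on $j$, and negate. This gives the right lines. There are $O(C^{d+2})$ tests, each using $\kappa^{O(1)}+2I=O(I)$ lines. The total width is $O(L)$.

For each $b\in[C]^d$ and each *slot* $(\phi,\theta)\in[2C^2]\times[C]$, also create a *probe* line with value $\mathbf 1[(\phi,\theta)\ne(s+t,a)]$. The probes use $C^{d+3}\kappa^{O(1)}=O(L)$ lines.

**Schedule.** Process the slots in lexicographic order. Slot $(\phi,\theta)$ has two steps.

1. For every edge of phase $\phi$ and timetable value $\theta$, compare its two lines, leaving the AND on the left.
2. For every $b$, compare its probe for this slot with each left line whose second coordinate is $b$, leaving the OR on the probe.

Output number $b$ is the AND of all probes for $b$.

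**Correctness.** Fix the input $(y,a)$. A probe that starts at 1 stays at 1 and changes no left line. So only the probes of slot $(s+t,a)$ matter.

Consider the computation before these probes are applied. Left lines can only decrease and right lines can only increase. An edge comparator can therefore change something only if it joins some $U(y,b)$ to some $V(y,b')$. Its phase is then $s+t+\|b-b'\|^2$. All phases processed so far are at most $s+t$, so $b=b'$. By Lemma 5(1), the edge is $(y,b)$.

The edges of address $y$ are disjoint, so each of them, when applied, changes its left line from 1 to 0. Edge $(y,b)$ has been applied exactly if $T(y,b)\le a$. Thus $U(y,b)$ carries $\mathbf 1[T(y,b)>a]$, and all other left lines with second coordinate $b$ carry 0. The probe collects this value.

**Depth.** The edges of one slot form a bipartite graph of maximum degree at most $2IC^{d-1}$. By Kőnig's edge-coloring theorem, they fit into that many layers. The probes of a slot take $O(IC^2)$ layers, in parallel over $b$. There are $2C^3$ slots, giving depth $O(IC^{d+2}+IC^5)=O(L)$. The preparation and the final ANDs also take $O(L)$ layers. ∎

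### 6.3 From Thresholds to Bits

A timetable entry holds about $\kappa$ bits, but Lemma 6 reveals only one threshold of it. We make a constant fraction of these bits accessible by exchanging the roles of data and location. The edge represents a data word, and its time records where that word occurs.

**Theorem 7.** *Let $w=C^{d-1}$ and $2^k\ge\kappa C^{d+9}$. Every map $F:\{0,1\}^k\to\{0,1\}^w$ has a network of width and depth $O\bigl(\sqrt{w2^k/\kappa}\bigr)$.*

**Proof.** We regard the input as a triple $(y,a,z)$, with $y$ an address, $a\in[C/2]$, and $z\in[\kappa]$. There are $I^2\kappa C^{d+5}/2$ triples. Choose the least power of two $I$ for which this is at least $2^k$. The hypothesis gives $I\ge C^2$, and minimality gives
$$L^2=I^2C^{2d+4}<8w2^k/\kappa .$$
If the triple has more than $k$ bits, let $F$ ignore the extra ones and feed any variable into them. It now suffices to achieve width and depth $O(L)$.

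**Encoding.** Index the outputs by $h\in[C]^{d-1}$, and identify $[C]$ with $\{0,1\}^\kappa$. Fix $y$ and $h$. Let $G(a)\in[C]$ be the word whose bit $z$ is $F(y,a,z)_h$.

There are injections $\pi,\sigma:[C/2]\to[C]$ with
$$\pi(a)\oplus\sigma(a)=G(a)\qquad\text{for all }a.$$
Indeed, choose $\pi(0),\pi(1),\dots$ in order and put $\sigma(a)=\pi(a)\oplus G(a)$. Injectivity of the two maps excludes at most $2a<C$ choices for $\pi(a)$.

Now replace $\pi,\sigma$ by $\pi\oplus\xi,\sigma\oplus\xi$, where $\xi\in[C]$ is chosen uniformly and independently for each $(y,h)$. This preserves injectivity and the displayed identity. Write $b=(h,v)$ with $v\in[C]$, and define
$$T_\pi(y,(h,v))=\begin{cases}a&\text{if }\pi(a)=v,\\ \infty&\text{if $v$ is not in the image of }\pi.\end{cases}$$
Define $T_\sigma$ in the same way.

**Balance.** Consider the four timetables $T_\pi,\ T_\pi+1,\ T_\sigma,\ T_\sigma+1$. Their finite values are at most $C/2$. In each timetable, an entry takes a given finite value with probability at most $1/C$, and entries of distinct addresses are independent.

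By Lemma 5(3), the number of edges with a given end, phase, and finite value is a sum of independent indicators with mean at most $\mu=IC^{d-1}$. By the Chernoff bound, it exceeds $2\mu$ with probability at most $\exp(-\mu/3)$. There are $O(LC^3)=O(\mu^3)$ such events. Some choice of the masks $\xi$ therefore makes all four timetables balanced. Fix it.

**Decoding.** Apply Lemma 6 to each of the four timetables, on separate lines. Since
$$\mathbf 1[T+1>a]\oplus\mathbf 1[T>a]=\mathbf 1[T=a],$$
also for $T=\infty$, the XOR of the four outputs at $(h,v)$ is
$$E(h,v)=\mathbf 1[\pi(a)=v]\oplus\mathbf 1[\sigma(a)=v].$$
Writing $v_z$ for bit $z$ of $v$, we obtain
$$\bigoplus_{v\in[C]}\bigl(E(h,v)\wedge v_z\bigr)=\pi(a)_z\oplus\sigma(a)_z=F(y,a,z)_h .$$
Each $E(h,v)$ is used once. For fixed $v$, the bit $v_z$ is a function of the $\log\kappa$ variables of $z$, so it has a formula of size $\kappa^{O(1)}$. Decoding adds $C^d\kappa^{O(1)}=O(L)$ lines and $O(C)$ layers. ∎

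## 7 Copies

### 7.1 Many Outputs for the Price of One

Storing each value of $f$ repeatedly would multiply the width in Theorem 7 by $\sqrt m$. Instead we store a code with constant redundancy, from which each value can be recovered in many disjoint ways.

**Theorem 8.** *Fix $\varepsilon\in(0,1/2)$. For all sufficiently large $n$, every $f:\{0,1\}^n\to\{0,1\}$, and every $1\le m\le2^{(1/2-\varepsilon)n}$, some network of width and depth $O_\varepsilon(2^{n/2}/\sqrt n)$ outputs $m$ copies of $f$.*

*Consequently, a particle circuit produces these copies with $O_\varepsilon(2^{n/2}/\sqrt n)$ input particles and moves, $O_\varepsilon(2^n/n)$ obstacles, and no supply particles.*

**Proof.** **Parameters.** Let $\kappa$ be the power of two with $\varepsilon n/16<\kappa\le\varepsilon n/8$, and put $C=2^\kappa$. Let $d$ be the largest integer with $(2d+9)\kappa\le n$. Then $3\le d<8/\varepsilon$, so all constants from Section 6 depend only on $\varepsilon$. Maximality of $d$ gives $(d-2)\kappa>n/2-15\kappa/2$, and hence
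$$C^{d-2}\ge2^{(1/2-\varepsilon)n}.$$
We produce $C^{d-2}$ copies.

Put $e=d-1$ and $\lambda=\kappa-\lceil\log e\rceil$. Identify the field $\mathbb F$ of order $C$ with $\{0,1\}^\kappa$, so that addition is bitwise XOR. Let $H$ consist of the $2^\lambda$ elements whose last $\kappa-\lambda$ bits are zero. Then $C/(2e)<|H|\le C/e$.

**The code.** Split the input as $x=(u,z,x')$. Here $u\in H^e$ takes $e\lambda$ bits, $z\in[\kappa]$ takes $\log\kappa$ bits, and $x'$ is the rest.

For each $x'$, interpolation gives a polynomial $Q_{x'}$ in $e$ variables over $\mathbb F$, of degree less than $|H|$ in each, such that
$$\text{bit $z$ of }Q_{x'}(u)\ =\ f(u,z,x')\qquad\text{for all }u\in H^e,\ z\in[\kappa].$$
Its total degree is at most $e(|H|-1)\le C-2$. The sum of $\tau^j$ over all $\tau\in\mathbb F$ vanishes for $0\le j\le C-2$, so $Q_{x'}$ sums to zero along every line. In characteristic two, this says that
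$$Q_{x'}(u)=\sum_{\tau\in\mathbb F\setminus\{0\}}Q_{x'}(u+\tau v)\qquad\text{for all }u,v\in\mathbb F^e. \tag{1}$$

**Lookup.** Define
$$F(z,x')=\bigl(\text{bit $z$ of }Q_{x'}(p)\bigr)_{p\in\mathbb F^e}.$$
This map has $k=n-e\lambda$ inputs and $w=C^{d-1}$ outputs. We have
$$2^k\ge 2^n/C^{d-1}\ge C^{d+10}\ge\kappa C^{d+9}$$
and
$$w2^k=(C/|H|)^e\,2^n\le(2e)^e\,2^n .$$
By Theorem 7, $F$ has a network of width and depth $O_\varepsilon(\sqrt{2^n/\kappa})=O_\varepsilon(2^{n/2}/\sqrt n)$.

**Recovery.** Shift the outputs of $F$ by $u$ using Lemma 4(3), skipping the bits that are always zero in $H^e$. Line $p$ now carries bit $z$ of $Q_{x'}(u+p)$.

For each $v\in\mathbb F^e$ with first coordinate 1, take the XOR of the lines $\tau v$ over all $\tau\ne0$. By (1), the result is $f(x)$. These sets of lines are pairwise disjoint, because the first coordinate of $\tau v$ determines $\tau$ and hence $v$. We obtain $C^{e-1}=C^{d-2}$ copies without using any value twice.

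Recovery adds $O_\varepsilon(\kappa C^{d-1})$ lines and $O_\varepsilon(C)$ layers. Both are within the claimed bound, since $C^d\le2^{n/2}/C^4$. Lemma 3 gives the particle circuit. ∎

By Theorem 2(a), the number of input particles is optimal up to a constant factor for almost every $f$, even for $m=1$. At this number of particles, Theorem 2(b) shows the same for the number of moves. By Theorem 2(c), the exponent $1/2$ in the range of $m$ cannot be increased.

**Corollary 9.** *Fix $\varepsilon\in(0,1/2)$. For sufficiently large $n$ and every $m\ge1$, any function of $n$ variables can be produced in $m$ copies from at most $2^{n/2}+2^{\varepsilon n}m$ input particles. Almost every function needs at least $\max\{2^{n/2}/(2\sqrt n),\,nm\}$.*

**Proof.** Run $\lceil m/m_0\rceil$ networks from Theorem 8 in parallel, where $m_0=\lfloor2^{(1/2-\varepsilon)n}\rfloor$. Their total width is $O_\varepsilon\bigl((2^{n/2}+2^{\varepsilon n}m)/\sqrt n\bigr)$. Apply Lemma 3. The lower bound is Theorem 2. ∎

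### 7.2 Trading Particles for Moves

**Theorem 10.** *For every fixed $\delta\in(0,1/2)$ there is a constant $K$ with the following property. If $n$ is sufficiently large and*
$$K\,2^{n/2}/\sqrt n\ \le\ P\ \le\ 2^{(1-\delta)n},$$
*then every function of $n$ variables has a particle circuit with at most $P$ input particles and $O_\delta(2^n/(nP))$ moves. For almost every function, this number of moves is optimal up to a constant factor.*

**Proof.** Let $\delta n\le k\le n$. Fixing the first $n-k$ variables in all possible ways gives $2^{n-k}$ subfunctions. Compute them in parallel by Theorem 8 with $\varepsilon=1/4$. Take the AND of each result with a test for its prefix, and then the OR of all results.

This selection costs at most $n$ new lines per subfunction and $O(n)$ layers. For a constant $K=K(\delta)\ge1$, the width is therefore at most $K2^{n-k/2}/\sqrt n$, and the depth is at most $K2^{k/2}/\sqrt n$.

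Choose the least integer $k$ with $K2^{n-k/2}/\sqrt n\le P$. The bounds on $P$ give $2\delta n-\log n\le k\le n$, so $k\ge\delta n$ for large $n$. By minimality, $2^{k/2}<\sqrt2\,K2^n/(P\sqrt n)$. The depth is thus at most $\sqrt2\,K^2\,2^n/(nP)$. Lemma 3 gives the circuit, and Theorem 2(b) gives optimality. ∎

### 7.3 Comparator Circuits

**Corollary 11.** *For almost every function of $n$ variables, the minimum number of wires in a comparator circuit is $\Theta(2^{n/2}/\sqrt n)$, and the minimum number of gates is $\Theta(2^n/n)$.*

**Proof.** Take the network of Theorem 8 with $\varepsilon=1/4$, and replace each line by two rails as in Lemma 3. This is a comparator circuit that meets both upper bounds.

By Lemma 1, circuits with $W$ wires compute at most $(2n)^WW^{W^2+1}$ functions. A circuit with $S$ gates needs at most $2S+1$ wires, so such circuits compute at most $(2n(2S+1))^{2S+1}$ functions. For $W=\lfloor2^{n/2}/\sqrt n\rfloor$ and $S=\lfloor2^n/(4n)\rfloor$, both counts have logarithm at most $(\frac12+o(1))2^n$. ∎

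Thus the quadratic relation between wires and gates of Gál and Robere [2] is tight up to a constant factor, for almost every function with a single output.

## 8 Conclusion

Although unit particles cannot duplicate a signal, they can compute any Boolean function from $O(2^{n/2}/\sqrt n)$ input particles. For fixed $\varepsilon$, the same order suffices for $2^{(1/2-\varepsilon)n}$ copies of its value. For almost every function, neither the order of the number of particles nor the exponent $1/2$ can be improved.

Several questions remain. For large $m$, Corollary 9 leaves a gap between $n$ and $2^{o(n)}$ input particles per copy. Do $O(2^{n/2}/\sqrt n+nm)$ always suffice? We also do not know whether the trade-off of Theorem 10 extends to a constant number of moves.

Our workspaces are tailored to the function, and we have made no attempt to reduce their area. It would be interesting to know how compact they can be, and whether functions with small circuits admit comparable savings when only polynomially many copies are wanted.

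## References

1. A. T. Becker, E. D. Demaine, S. P. Fekete, J. Lonsford, and R. Morris-Wright. Particle computation: complexity, algorithms, and logic. arXiv:1712.01197, 2017.
2. A. Gál and R. Robere. Lower bounds for (non-monotone) comparator circuits. ITCS 2020, 58:1–58:13.
3. J. Balanza-Martinez et al. Hierarchical shape construction and complexity for slidable polyominoes under uniform external forces. SODA 2020.
4. A. Avila-Jimenez et al. General computation using slidable tiles with deterministic global forces. ITCS 2026.
5. Y. Zhang, X. Chen, H. Qi, and D. Balkcom. Rearranging agents in a small space using global controls. IROS 2017.
6. S. P. Fekete, J. Friemel, J.-M. Reinhardt, and C. Scheffer. Reconfiguration of externally controlled particles in simple, constructible domains. arXiv:2611.37557, 2026.
7. E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. *J. Comput. Syst. Sci.* 44, 1992.
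8. S. A. Cook, Y. Filmus, and D. T. M. Lê. The complexity of the comparator circuit value problem. *ACM Trans. Comput. Theory* 6, 2014.
9. B. P. Cavalar and Z. Lu. Algorithms and lower bounds for comparator circuits from shrinkage. arXiv:2111.14974, 2021.
10. S. Jukna. *Boolean Function Complexity: Advances and Frontiers.* Springer, 2012.
11. A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.
12. A. Potechin. A note on amortized branching program complexity. arXiv:1611.06632, 2016.
13. R. Robere and J. Zuiddam. Amortized circuit complexity, formal complexity measures, and catalytic algorithms. ECCC TR21-035, 2021.
14. J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. STOC 2024.
15. I. Wegener. *The Complexity of Boolean Functions.* Wiley–Teubner, 1987.
16. N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC 2012.
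17. S. Behnezhad and A. Ghafari. Fully dynamic matching and ordered Ruzsa–Szemerédi graphs. FOCS 2024.
18. M. Hall, Jr. A combinatorial problem on abelian groups. *Proc. Amer. Math. Soc.* 3, 1952.
19. D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. STACS 1990.
20. Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Batch codes and their applications. STOC 2004.
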